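# The Power of a Single Minimised Constraint in ASP(𝒜𝒞)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming with Algebraic Constraints (ASP(𝒜𝒞)) offers minimised constraints, which guess subset-minimal solutions of (in)equations over a semiring. We show that one linear equation over the integers, with a single negative weight, simulates any ground program over a fixed finite set of efficiently encoded semirings: its equilibrium models containing a designated atom correspond one-to-one to those of the program. In the same sense, any Boolean circuit of size $m$ is simulated with total weight $O(m^2\log^2 m)$, which is worst-case optimal up to a constant factor. Brave reasoning for one equation is therefore NP-complete even with unary weights. For total weight $U$ it is solvable in time $2^{O(\sqrt U)}$ and, under the Exponential Time Hypothesis, not in time $2^{o(\sqrt U/\log U)}$, up to polynomial factors. Finally, we classify the complexity of one linear equation over any semiring, provided that the weights come from a fixed finitely generated additive submonoid.

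## 1 Introduction

Answer Set Programming (ASP) has many extensions for quantitative conditions, among them weight constraints (Niemelä et al. 1999) and aggregates (Ferraris 2011). Eiter and Kiesel (2020) brought several of them together in ASP(𝒜𝒞), whose rules may compare a semiring value with the value of a weighted formula. For ground programs over efficiently encoded semirings, they proved that model checking is co-NP-complete and satisfiability is $\Sigma_2^p$-complete.

A construct particular to their language is the *minimised constraint*. Used as a fact,

$$t =_{\mathbb Z} w_1 * p_1+\dots+w_n * p_n \leftarrow$$

has as equilibrium models the $\subseteq$-minimal sets of atoms whose weights add up to $t$. Eiter and Kiesel illustrate the construct with a short program for Integer Subset Sum. Their lower bounds, however, come from disjunctive programs with many interacting rules.

This leaves room for better upper bounds when programs are simple or weights are small. Subset Sum with unary weights is solved by dynamic programming, and so is testing a solution for minimality. Moreover, weight constraint programs of bounded treewidth with non-negative unary weights are tractable (Pichler et al. 2014). We show that the hardness is present in one minimised constraint, and we determine the weights and the semirings that it takes. Our contributions are as follows:

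- We translate any ground program over a fixed finite set of efficiently encoded semirings, in polynomial time, into one linear equation over $\mathbb Z$ with one negative weight. The equilibrium models that contain the negatively weighted atom correspond bijectively to those of the program (Section 3).
- Our main result represents the satisfying assignments of a circuit of size $m$ in the same way, with total weight $O(m^2\log^2 m)$. We prove a matching unconditional worst-case lower bound (Section 4).
- We obtain that brave reasoning for one equation over $\mathbb Z$ is $\Sigma_2^p$-complete with binary weights and NP-complete with unary weights. Under the Exponential Time Hypothesis, we determine the exponent of its running time up to a logarithmic factor (Section 5).
- For weights from a fixed finitely generated additive submonoid of any semiring, we show that the complexity of one linear equation follows one of three patterns, and we characterise them algebraically (Section 5).

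## 2 Preliminaries

We recall what we need from Eiter and Kiesel (2020). All programs are finite and ground. A weighted formula $\alpha$ over a semiring $\mathcal R=(R,\oplus,\otimes,e_\oplus,e_\otimes)$ is evaluated by reading $+$ as $\oplus$, $*$ as $\otimes$, true atoms as $e_\otimes$ and false atoms as $e_\oplus$.

An *HT-interpretation* is a pair $(H,T)$ of sets of atoms with $H\subseteq T$. It satisfies $t=_{\mathcal R}\alpha$ if $\alpha$ has value $t$ in both $H$ and $T$. A set $I$ is an *equilibrium model* of a program if $(I,I)$ satisfies the program and no $(H,I)$ with $H\subsetneq I$ does.

Efficient encodings matter here only through Theorem 22 of that paper. For ground programs over a fixed finite set of efficiently encoded semirings, checking an equilibrium model is in co-NP and deciding whether one exists is in $\Sigma_2^p$. Both problems are hard for these classes already over the Boolean semiring $\mathbb B$.

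**Definition 1 (Equation).** An *equation* over $\mathcal R$ on distinct atoms $A=\{p_1,\dots,p_n\}$ is a rule

$$C:\qquad t=_{\mathcal R} w(p_1)*p_1+\dots+w(p_n)*p_n\leftarrow$$

with *target* $t\in R$ and *weights* $w(p_i)\in R$. A *solution* is a set $I\subseteq A$ such that $w(I):=\bigoplus_{p\in I}w(p)$ equals $t$. Over $\mathbb Z$, the *total weight* of $C$ is $\sum_{p\in A}|w(p)|$.

The equilibrium models of $C$ are thus its $\subseteq$-minimal solutions. Over $\mathbb Z$, these are the solutions with no non-empty subset of weight $0$.

**Example 1.** The equation $4=_{\mathbb Z}1*a+2*b+4*c+6*d+(-3)*q\leftarrow$ has the solutions $\{c\}$, $\{a,d,q\}$ and $\{a,b,c,q\}$. The first two are its equilibrium models.

**Definition 2 (Representation).** Let $C$ be an equation over $\mathbb Z$ on $A$ with a designated atom $q$, and let $X\subseteq A\setminus\{q\}$. Then $C$ *represents* $\mathcal F\subseteq 2^X$ if $I\mapsto I\cap X$ is a bijection from the equilibrium models of $C$ that contain $q$ onto $\mathcal F$. We call $C$ *simple* if its weights are pairwise distinct, $w(q)$ is negative, and all other weights are positive.

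The equilibrium models containing $q$ are those of the program $\{C,\ \bot\leftarrow\neg q\}$. Since its weights are distinct, a simple equation is an instance of Eiter and Kiesel's Integer Subset Sum example, with both bounds equal to $t$.

**Lemma 3 (Forbidden Sum).** *Let $C$ be simple, $w(q)=-u$ and $J\subseteq A\setminus\{q\}$. Then $J\cup\{q\}$ is an equilibrium model of $C$ iff $w(J)=t+u$ and no subset of $J$ has weight $u$.*

*Proof.* The first condition says that $J\cup\{q\}$ is a solution. A non-empty set of weight $0$ consists of $q$ together with a set of weight $u$. ∎

## 3 Programs as Single Constraints

Lemma 3 provides two quantifiers. The required sum $t+u$ can describe a candidate model, and the forbidden sum $u$ can describe a refutation of it.

**Theorem 4 (Simulation).** *Fix a finite set of efficiently encoded semirings. Given a ground program $\Pi$ over them with atoms $X$, one can compute in polynomial time a simple equation $C$, with binary weights, that represents the equilibrium models of $\Pi$.*

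*Moreover, given $I\subseteq X$, one can compute in polynomial time a set that is an equilibrium model of $C$ iff $I$ is one of $\Pi$.*

*Proof.* Describe $I\subseteq X$ by bits $x_1,\dots,x_n$. As model checking is in co-NP, we can compute a NAND circuit that reads the complemented bits $\bar x_1,\dots,\bar x_n$ and some witness bits, and that accepts for some witness iff $I$ is not an equilibrium model. We discard unused witness bits.

Consider the following system over $0/1$ variables, with one equation and one fresh variable $s_g$ for each gate $g=\mathrm{NAND}(a,b)$:

$$x_i+\bar x_i=1\quad(1\le i\le n),\qquad a+b+2g+s_g=3,\qquad g_{\mathrm{out}}=1 .$$

A gate equation is solvable for $s_g$ iff $g=\mathrm{NAND}(a,b)$. Hence the bits of $I$ extend to a solution of the system iff $I$ is not an equilibrium model of $\Pi$.

Write the system as $\sum_z z\,\mathbf c_z=\mathbf b$. The columns $\mathbf c_z$ are non-negative and non-zero, and $\mathbf c_{x_1},\dots,\mathbf c_{x_n}$ are distinct unit vectors. Let $Y$ be the set of variables other than $x_1,\dots,x_n$.

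We first use vectors as weights. Add a new coordinate with unit vector $\mathbf e_z$ for every variable $z$, and one with unit vector $\mathbf f_i$ for every $i\le n$. Introduce atoms $z^0,z^1,r_i^0,r_i^1$ with

$$w(z^0)=\mathbf e_z,\quad w(z^1)=\mathbf e_z+\mathbf c_z,\quad w(r_i^0)=\mathbf f_i+\mathbf c_{x_i},\quad w(r_i^1)=\mathbf f_i ,$$

where $x_i^1$ is the $i$-th atom of $X$. Put

$$\mathbf u=\mathbf b+\sum_z\mathbf e_z,\qquad \mathbf s=\sum_{i\le n}(\mathbf e_{x_i}+\mathbf f_i+\mathbf c_{x_i})+\sum_{y\in Y}(2\mathbf e_y+\mathbf c_y).$$

Suppose $w(J)=\mathbf s$. The new coordinates force $J$ to contain both atoms of each $y\in Y$, exactly one of $x_i^0,x_i^1$, and exactly one of $r_i^0,r_i^1$. After subtracting the atoms for $Y$, the coordinate of $\mathbf c_{x_i}$ shows that the last two choices have the same superscript. Conversely, every such set has weight $\mathbf s$. So for each $I\subseteq X$ there is exactly one set $J_I$ of weight $\mathbf s$ with $J_I\cap X=I$.

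A subset of $J_I$ has weight $\mathbf u$ iff it contains no atom $r_i^0$ or $r_i^1$, contains exactly one atom for each variable, and the assignment so described solves the system. Such a subset exists iff $I$ is not an equilibrium model of $\Pi$.

Now read all vectors as numerals in a base that exceeds every entry of $\mathbf u$ and of the sum of all weights. No carries occur, and the weights become distinct positive integers of polynomial length. Let $u$ and $s$ be the values of $\mathbf u$ and $\mathbf s$. Add $q$ with weight $-u$ and take $t=s-u$. By Lemma 3, the equilibrium models containing $q$ are the sets $J_I\cup\{q\}$ for which $I$ is an equilibrium model of $\Pi$. ∎

## 4 Small Weights

The weights in Theorem 4 are exponential. With polynomial weights, minimality can be tested in polynomial time, so it is natural to ask for the families accepted by small circuits. We obtain all of them. Circuits have fan-in at most two, their *size* counts inputs and gates, and assignments are identified with sets of inputs.

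**Theorem 5 (Small Weights).** *Given a Boolean circuit of size $m\ge2$ with inputs $X$, one can compute in polynomial time a simple equation of total weight $O(m^2\log^2m)$ that represents its satisfying assignments.*

In particular, the answer sets of any ground normal program have a representation of polynomial total weight. The proof starts with the usual consistency graph (Karp 1972; Feige et al. 1996).

**Lemma 6 (Circuits as Graphs).** *From such a circuit one can compute in polynomial time a number $a$ and a graph $G$ with $O(m)$ vertices, including $X$, and maximum degree at most $36$, with the following properties. No independent set has more than $a$ vertices, and $K\mapsto K\cap X$ is a bijection from the independent sets of size $a$ onto the satisfying assignments.*

*Proof.* Insert $O(m)$ identity gates to make the fan-out at most two, and let $a$ be the resulting number of nodes. For each node, create one vertex for every locally correct assignment to the node and its predecessors. For the output node, keep only those giving it the value $1$. Join two vertices if they disagree on some node. Identify an input $x$ with its own vertex "$x=1$".

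The vertices of each node form a clique. An independent set of size $a$ picks one vertex from each clique, so these sets are exactly the accepting computations. A vertex mentions at most three nodes, each node is mentioned in at most three cliques, and each clique has at most four vertices. This bounds the degree. ∎

Next, we want edges to be recognisable from the sum of the weights of their ends. Every sum that has to be forbidden will cost one heavy atom, so we need small labels and very few different sums. To achieve both, we stretch each vertex into a path. For a labelling $\rho$, the *sum* of a pair $\{p,p'\}$ is $\rho(p)+\rho(p')$.

**Lemma 7 (Sum Labelling).** *Let $G=(V,E)$ have $N\ge2$ vertices and degree bounded by a constant. One can compute in polynomial time numbers $L=O(\log N)$ and $M=O(N\log N)$, a graph $\widehat G$ on $V\times\{0,\dots,2L-1\}$, and an injective labelling $\rho$ of its vertices by elements of $\mathbb Z_M$ such that:*

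1. *the edges of $\widehat G$ are all* path edges *$\{(v,i),(v,i+1)\}$ and, for each $vv'\in E$, one* cross edge *$\{(v,i),(v',i)\}$ with $i$ even;*
2. *every pair of distinct vertices that has the same sum as some edge is an edge;*
3. *the edges have $O(\log N)$ different sums, and $O(N)$ edges have any given sum;*
4. *$\sum_{i=0}^{2L-1}(-1)^i\rho(v,i)$ is the same for all $v\in V$.*

The full proof is in Appendix A. Its idea is to route the paths through a permutation network, in which each step changes a position by a small multiple of a power of two. A marker inserted into the binary expansion of the positions prevents steps at different scales from being confused. The second half of each path mirrors the first, which gives (4).

*Proof of Theorem 5.* Take $G$ and $a$ from Lemma 6 and apply Lemma 7.

*Integer weights.* Let $\delta\in\{1,\dots,M\}$ be congruent to the common value in (4). For $v\in V$ put $y(v,-1)=\delta$ and $y(v,2L-1)=0$. For $i=0,\dots,2L-2$ in turn, let $y(v,i)$ be the integer with

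$$y(v,i)\equiv\rho(v,i)-y(v,i-1)\pmod M$$

that lies in $[20M,21M)$ if $i$ is even and in $[2M,3M)$ if $i$ is odd. Define

$$\omega(v,i)=y(v,i-1)+y(v,i)\qquad(0\le i<2L).$$

All these values lie in $[20M,24M)$. By construction, $\omega(v,i)\equiv\rho(v,i)$ for $i\le 2L-2$. The sum $\sum_i(-1)^i\omega(v,i)$ telescopes to $\delta$, so by (4) the congruence also holds for $i=2L-1$. In particular, $\omega$ is injective.

Let $S\subseteq[40M,48M)$ be the set of $\omega$-weights of edges. By (3), $|S|=O(\log N)$, and at most $B=O(N)$ edges have any given weight. A set of at most one vertex weighs less than $40M$, and a set of three or more weighs at least $60M$. Together with (2), this gives:

$$\text{a set of vertices has its $\omega$-weight in $S$ iff it is an edge of }\widehat G. \tag{I}$$

*Heaviest independent sets.* Let $Y_v=\sum_{i=0}^{2L-2}y(v,i)$ and $\Omega=a\delta+\sum_vY_v$. Let $K$ be independent in $\widehat G$. Its weight on the path of $v$ is the sum of $y(v,i)$ over the path edges $\{(v,i),(v,i+1)\}$ that it meets, plus $\delta$ if $(v,0)\in K$.

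If $K$ meets all these edges, it contains either exactly the even vertices of the path, of weight $Y_v+\delta$, or exactly the odd ones, of weight $Y_v$. Otherwise its weight there is at most $Y_v+\delta-2M<Y_v$.

By (1), the vertices $v$ for which $K$ contains all even vertices form an independent set of $G$. Hence $\omega(K)\le\Omega$. Equality holds iff $K$ consists of the even vertices on the paths of an independent set of size $a$ and the odd vertices on all other paths. Every set of that form is independent.

Identify $x\in X$ with $(x,0)$. By Lemma 6, $K\mapsto K\cap X$ is a bijection from the independent sets of weight $\Omega$ onto the satisfying assignments.

*The equation.* Let $u=(48B+192)M+1$, which is odd. The atoms are

- the vertices $p$ of $\widehat G$, with $w(p)=2\omega(p)$;
- a *guard* $d_\sigma$ for each $\sigma\in S$, with $w(d_\sigma)=u-2\sigma$;
- the atom $q$, with $w(q)=-u$.

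The target $t$ is defined by $t+u=2\Omega+\sum_{\sigma\in S}w(d_\sigma)$. Guards have distinct odd weights greater than $u-96M>0$, and vertices have distinct even weights. So the equation is simple.

Consider a set of vertices and guards of weight $u$. It contains a guard, because $u$ is odd. It contains only one, because two guards weigh more than $2u-192M>u$. By (I), the sets of weight $u$ are therefore exactly those consisting of a guard $d_\sigma$ and an edge of $\omega$-weight $\sigma$.

Let $J$ be a set of vertices and guards with no subset of weight $u$, and suppose that $J$ omits $r$ guards. Then $J$ contains at most $rB$ edges. Deleting one end of each leaves an independent set of vertices, so

$$w(J)\ \le\ 2\Omega+48MrB+\sum_{\sigma\in S}w(d_\sigma)-r(u-96M)\ =\ t+u-r(96M+1). \tag{II}$$

Thus $w(J)=t+u$ forces $J$ to consist of all guards and an independent set of $\omega$-weight $\Omega$. Conversely, every such $J$ has weight $t+u$ and no subset of weight $u$. By Lemma 3, the equation represents the satisfying assignments.

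Its total weight is at most $2LN\cdot48M+(|S|+1)u=O(N^2\log^2N)$, and $N=O(m)$. ∎

**Choice constraints.** Theorem 5 remains true if $=_{\mathbb Z}$ is replaced by the one-sided choice constraint $\le^c_{\mathbb Z}$. By Proposition 13 of Eiter and Kiesel (2020), $(H,T)$ satisfies the resulting fact iff $w(H)=w(T)\ge t$. Lemma 3 then holds with $w(J)\ge t+u$, and (II) shows that the equilibrium models containing $q$ are unchanged.

**Optimality.** No construction can save more than a constant factor, even if it uses repeated weights or many negative ones. The number of partitions of $j$ is at most $e^{\pi\sqrt{2j/3}}$ (Apostol 1976, Theorem 14.5). Treating positive and negative elements separately, we get:

$$\text{there are } 2^{O(\sqrt U)} \text{ multisets of non-zero integers of total absolute value at most } U. \tag{III}$$

We also use that, for a constant $c_0$, every Boolean function of $n$ variables has a circuit of size at most $c_02^n/n$ (Lupanov 1958).

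**Theorem 8 (Optimal Weight).**

1. *Every family of subsets of $n$ atoms is represented by an equation of total weight $O(4^n)$, and some require total weight $\Omega(4^n)$.*
2. *For every sufficiently large $m$, there is a circuit of size at most $m$ such that every equation representing its satisfying assignments has total weight $\Omega(m^2\log^2m)$.*

*Proof.* (1) The upper bound follows from Theorem 5 with $m=O(2^n/n)$.

For the lower bound, consider equations of total weight at most $U$. Atoms of weight $0$ belong to no equilibrium model, and for $|t|>U$ there is no solution. The represented family is determined by $t$, the weights on $X\cup\{q\}$, and the multiset of the remaining non-zero weights. By (III), at most

$$1+(2U+1)^{n+2}\,2^{O(\sqrt U)}$$

families are represented. For $U=\varepsilon4^n$, with a small constant $\varepsilon>0$ and large $n$, this is less than $2^{2^n}$.

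(2) Take the largest $n$ with $c_02^n/n\le m$. Then $2^n=\Omega(m\log m)$, and the family found in (1) has a circuit of size at most $m$. ∎

## 5 Computational Complexity

We study two problems for a single equation $C$:

- Model Checking (MC): given $C$ and $I$, is $I$ an equilibrium model of $C$?
- Brave Reasoning (BR): given $C$ and an atom $q$, does some equilibrium model of $C$ contain $q$?

BR is the satisfiability problem for $\{C,\ \bot\leftarrow\neg q\}$. The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNFs with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al. 2001).

**Theorem 9 (Integer Complexity).** *For equations over $\mathbb Z$:*

1. *with binary numbers, MC is co-NP-complete and BR is $\Sigma_2^p$-complete;*
2. *with unary numbers, MC is in P and BR is NP-complete;*
3. *up to polynomial factors, BR for total weight $U$ is decidable in time $2^{O(\sqrt U)}$ and, under ETH, not in time $2^{o(\sqrt U/\log U)}$.*

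*All lower bounds hold for simple equations.*

*Proof.* (1) Membership is immediate from the definitions. Theorem 4 transfers the hardness results for programs over $\mathbb B$.

(2) Dynamic programming computes the weights of all proper subsets of $I$. So MC is in P and BR is in NP. Hardness follows from Theorem 5.

(3) Atoms of weight $0$ can be discarded, answering "no" if $q$ is one of them. Whether $I$ is an equilibrium model depends only on its multiset of weights. By (III), we can list all sub-multisets of the weights and compare them pairwise within the stated time. We accept if a minimal one with sum $t$ contains $w(q)$.

For the lower bound, Theorem 5 turns a 3-CNF with $m$ clauses into an instance with $\sqrt U/\log U=O(m)$. ∎

We now identify the property of $\mathbb Z$ that is responsible. Fix any semiring $\mathcal R$ and elements $g_1,\dots,g_d$, and let $\mathcal M$ be the additive submonoid they generate. From here on we write $+$ for $\oplus$, and $ng$ for the sum of $n$ copies of $g$.

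Define $\pi:\mathbb N^d\to\mathcal M$ by $\pi(\mathbf v)=\sum_jv_jg_j$. An *equation over $\mathcal M$* is given by vectors $\mathbf w(p),\mathbf t\in\mathbb N^d$, written in unary or binary. Its weights are $\pi(\mathbf w(p))$ and its target is $\pi(\mathbf t)$. We need no assumption on encodings of $\mathcal R$.

**Definition 10 (Line).** $\mathcal M$ *contains a line* if there are $r,a,b\in\mathcal M$ such that $r+a+b=r$ and the elements $r+na$, $n\in\mathbb N$, are pairwise distinct.

**Example 2 (Semirings).** If addition is idempotent, as in $\mathbb B$, $2^A$ and $\mathcal R_{\max}$, then $\mathcal M$ is finite. The same holds in rings of positive characteristic. In $\mathbb N$, $\mathbb N_\infty$ and $\mathbb N[x]$, the monoid may be infinite, but it contains no line, since $r+a+b=r$ implies $r+a=r$. In $\mathbb Z$, $\mathbb Q$ and their matrix rings, it contains a line whenever it contains $1$ and $-1$.

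**Theorem 11 (Trichotomy).** *For every fixed finitely generated additive submonoid $\mathcal M$ of a semiring, equations over $\mathcal M$ have the following complexity. With unary vectors, MC is always in P.*

| $\mathcal M$ | BR, unary | BR, binary | MC, binary |
|---|---|---|---|
| finite | in P | in P | in P |
| infinite, without a line | in P | NP-complete | in P |
| with a line | NP-complete | $\Sigma_2^p$-complete | co-NP-complete |

*Proof.* Every congruence on $\mathbb N^d$ is a semilinear subset of $\mathbb N^{2d}$ (Eilenberg and Schützenberger 1969). By quantifier elimination for Presburger arithmetic, $\pi(\mathbf v)=\pi(\mathbf v')$ is thus a fixed Boolean combination of linear inequalities and congruences. It is decidable in polynomial time for binary vectors.

Hence MC is in co-NP and BR is in $\Sigma_2^p$. With unary vectors there are only polynomially many vectors $\mathbf w(H)$, and dynamic programming computes them. Then MC is in P and BR is in NP.

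*Finite monoids.* List the atoms of a solution in any order. If two partial sums agree, the atoms between them can be removed. So minimal solutions have fewer than $|\mathcal M|$ atoms, and exhaustive search takes polynomial time.

*Monoids without a line.* For $r\in\mathcal M$ let

$$\mathrm{Rev}(r)=\{j\mid r+g_j+x=r\text{ for some }x\in\mathcal M\}.$$

Clearly $\mathrm{Rev}(r)\subseteq\mathrm{Rev}(r+r')$. For $D\subseteq\{1,\dots,d\}$, the set $Q_D=\{\mathbf v\mid D\subseteq\mathrm{Rev}(\pi(\mathbf v))\}$ is therefore upward closed. By Dickson's lemma it has finitely many minimal elements.

Let $\mathcal M_D$ be generated by $\{g_j\mid j\in D\}$. If $D\subseteq\mathrm{Rev}(r)$, then $r+\mathcal M_D$ is finite. Indeed, as there is no line, for each $j\in D$ we have $r+ng_j=r+n'g_j$ for some $n<n'$, so the coefficient of $g_j$ can be kept below $n'$.

Choose a constant $c$ that bounds both $\|\mathbf v\|_1$ and $|\pi(\mathbf v)+\mathcal M_D|$, for all $D$ and all minimal $\mathbf v\in Q_D$.

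Given an equation, let $D=\mathrm{Rev}(\pi(\mathbf t))$. We can compute $D$ by comparing $\mathbf t$ with the minimal elements of the fixed sets $Q_{\{j\}}$. Call an atom *reversible* if the support of its vector lies in $D$. We make two claims.

(a) *If $H\subseteq I$ are solutions, then all atoms of $I\setminus H$ are reversible.* This follows from $\pi(\mathbf t)+\pi(\mathbf w(I\setminus H))=\pi(\mathbf t)$.

(b) *A minimal solution $I$ has fewer than $2c$ reversible atoms.* As $\mathbf w(I)\in Q_D$, we have $\mathbf w(I)\ge\mathbf v$ for a minimal $\mathbf v\in Q_D$. Some $I_0\subseteq I$ with at most $c$ atoms already satisfies $\mathbf w(I_0)\ge\mathbf v$. The set $\pi(\mathbf w(I_0))+\mathcal M_D$ is a translate of $\pi(\mathbf v)+\mathcal M_D$, so it has at most $c$ elements. If $I\setminus I_0$ had $c$ reversible atoms, adding them to $I_0$ one at a time would give $c+1$ sums in this set. Two would agree, and the atoms between them could be removed from $I$.

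By (a) and (b), $I$ is an equilibrium model iff it is a solution, it has fewer than $2c$ reversible atoms, and removing a non-empty set of these never gives a solution. So with binary vectors, MC is in P and BR is in NP.

This test depends only on the set $I_1$ of reversible atoms of $I$ and on the vector $\mathbf w(I\setminus I_1)$. With unary vectors, we try all sets $I_1$ of fewer than $2c$ reversible atoms and all vector sums of non-reversible atoms, requiring $q$ in the appropriate part. Hence BR is in P.

If $\mathcal M$ is infinite, some generator $g$ has pairwise distinct multiples. Given a Subset Sum instance with positive numbers $a_i$ and target $s$, use weights $2a_ig$, give $q$ the weight $g$, and take the target $(2s+1)g$. Every solution contains $q$, and a minimal solution exists iff the instance is solvable. So BR is NP-hard with binary vectors.

*Monoids with a line.* Let $r,a,b$ witness a line. For $n\in\mathbb Z$, put $\iota(n)=na$ if $n\ge0$ and $\iota(n)=|n|b$ otherwise. Let $\varphi(n)=r+\iota(n)$. From $r+a+b=r$ we get

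$$\varphi(n)+\iota(n')=\varphi(n+n')\qquad(n,n'\in\mathbb Z).$$

The map $\varphi$ is injective, because adding a large multiple of $a$ moves any collision to non-negative arguments.

We translate an equation over $\mathbb Z$ with weights $w(p)$ and target $t$. We may assume $t\neq0$, since otherwise $\emptyset$ is its only equilibrium model.

Suppose first that no element $ia+jb$ with $i,j\in\mathbb N$ lies in $\varphi(\mathbb Z)$. Use the weights $\iota(w(p))$, a new atom $o$ of weight $r$, and the target $\varphi(t)$. Every solution must contain $o$. The solutions are thus exactly the sets $I\cup\{o\}$ with $w(I)=t$.

Suppose instead that $ia+jb=\varphi(n_0)$, and let $e=i-j-n_0$. Then

$$\varphi(n)+\varphi(n')=\varphi(n)+ia+jb+\iota(n'-n_0)=\varphi(n+n'+e).$$

So $\psi(n)=\varphi(n-e)$ is injective and satisfies $\psi(n)+\psi(n')=\psi(n+n')$. Use the weights $\psi(w(p))$ and the target $\psi(t)$. The non-empty solutions are unchanged. The empty set is not a solution, as $\psi(t)=e_\oplus$ would give $\psi(2t)=\psi(t)$.

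In both cases minimal solutions are preserved, and an integer $n$ is replaced by a vector with entries $O(|n|+1)$. The lower bounds of Theorem 9(1) and (2) therefore carry over. ∎

## 6 Related Work & Conclusion

We compare our results with the closest earlier ones and note the ideas taken from them.

- *ASP(𝒜𝒞).* Eiter and Kiesel (2020) obtain their ground lower bounds from disjunctive programs. By Theorem 9, those for model checking and satisfiability already hold for one minimised equation, together with $\bot\leftarrow\neg q$ in the case of satisfiability.
- *Recursive aggregates.* Non-convex aggregates are known to cause $\Sigma_2^p$-hardness (Ferraris 2011; Alviano and Faber 2013). Alviano et al. (2015) encode quantified Subset Sum (Berman et al. 2002) by a recursive sum aggregate together with guessing and saturation rules. Theorem 4 uses the same quantifier pattern, and the digit encoding of Karp (1972), but places everything in one fact. That encoding needs exponential weights.
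- *Minimal solutions of linear equations.* Testing a given solution for minimality is known to be co-NP-hard for a single equation, in the settings of Hilbert bases (Durand et al. 2002) and Graver bases (Cifuentes and Onn 2019). Our bound for MC over $\mathbb Z$ is a variant of these results. That test is easy for unary weights, whereas BR stays hard.
- *Bounded treewidth.* Pichler et al. (2014) show that consistency of weight constraint programs is NP-complete at treewidth one with binary weights, and polynomial at bounded treewidth with unary weights. Their weights are non-negative and their heads are not minimised. The incidence graph of $\{C,\ \bot\leftarrow\neg q\}$ is a tree. Unless P = NP, their tractability result thus does not extend to minimised constraints with even one negative weight.
- *Solution-free sets.* Meeks and Treglown (2018) encode independent sets as sum-free sets, using one number for each vertex and one for each edge. Our guards adapt this idea and their exchange argument. Their basic encoding uses numbers with linearly many bits. Lemma 7 lets $O(\log N)$ guards serve all edges with labels of magnitude $O(N\log N)$, which is what gives the optimal total weight.

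**Summary & Outlook.** With a designated atom and auxiliary atoms, one minimised equation over the integers simulates ground ASP(𝒜𝒞) over fixed efficiently encoded semirings. For circuits of size $m$, the total weight required is $\Theta(m^2\log^2m)$ in the worst case. Among finitely generated monoids of weights, BR is NP-hard in unary when there is a line and polynomial otherwise.

Some questions remain open. The two exponents in Theorem 9(3) differ by a factor of $\log U$. Theorem 11 covers neither inequalities nor generators that are part of the input. Finally, the constants in Lemma 7 are very large, and we have not tried to reduce them.

## Appendix A Proof of the Sum Labelling Lemma

We use the rearrangeability of the Beneš network (Beneš 1965; Waksman 1968) in the following form. Every permutation of $\{0,1\}^k$ is a composition of $2k$ permutations that change, in order, at most the bit with index

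$$0,1,\dots,k-1,\ k-1,\dots,1,0 .$$

Such a decomposition is computable in time polynomial in $2^k$. The usual form has $2k-1$ stages; we add an identity stage.

Let $h_0,h_1,\dots$ repeat this sequence of indices with period $2k$. Note that $|h_{i+1}-h_i|\le1$. We write $\bar x$ for the bitwise complement of a word $x$.

**Routing.** Partition $E$ greedily into matchings $E_1,\dots,E_\Delta$, where $\Delta\ge1$ is a constant. Let $k$ be least with $2^k\ge2N$. There are at least $N$ complementary pairs of words. So for each $j$ we can choose an injection $\lambda_j:V\to\{0,1\}^k$ with

$$\lambda_j(v')=\overline{\lambda_j(v)}\iff vv'\in E_j. \tag{A1}$$

Put $\lambda_{\Delta+1}(v)=\overline{\lambda_1(v)}$, $L=2k\Delta$ and $i_j=2k(j-1)$. Extend each map $\lambda_j(v)\mapsto\lambda_{j+1}(v)$ to a permutation and decompose it. This gives words $x(v,i)$ for $0\le i\le L$, with $x(v,i_j)=\lambda_j(v)$. Continue by

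$$x(v,i+L)=\overline{x(v,i)}\qquad(0\le i\le L),$$

which is consistent for $i=0$. For each $i$, the map $v\mapsto x(v,i)$ is injective. The words $x(v,i)$ and $x(v,i+1)$ agree outside bit $h_i$.

We call $V\times\{i\}$ *layer* $i$. The graph $\widehat G$ has all path edges, and the cross edge for $vv'\in E_j$ lies in layer $i_j$. This gives property (1).

**Positions.** We turn a word into a number by inserting a four-bit marker at index $h_i$:

$$\mathrm{pos}_i(x)=\sum_{j<h_i}x_j2^j+(i\bmod2)\,2^{h_i+2}+\sum_{j\ge h_i}x_j2^{j+4}.$$

The map $\mathrm{pos}_i$ is injective, with values in $[0,2^{k+4})$. We have $\mathrm{pos}_{i+L}=\mathrm{pos}_i$, and $\mathrm{pos}_i(x)+\mathrm{pos}_i(\bar x)$ does not depend on $x$.

Let $z(v,i)=\mathrm{pos}_i(x(v,i))$ and $\gamma_i=\min(h_i,h_{i+1})$. The bits of $x(v,i)$ with index below $\gamma_i$ or above $\gamma_i+1$ are unchanged in $x(v,i+1)$, and $\mathrm{pos}_i$ and $\mathrm{pos}_{i+1}$ put them in the same places. Thus $z(v,i)$ and $z(v,i+1)$ differ only in the binary places $\gamma_i,\dots,\gamma_i+5$. For $0\le i<2L$ we can therefore write

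$$z(v,i+1)-z(v,i)=c(v,i)\,2^{\gamma_i},\qquad c(v,i)\in\{-63,\dots,63\}. \tag{A2}$$

The marker makes the scale of such a step recognisable, even between unrelated words.

**Claim (Scale).** *Let $x,x'$ be any words, and let $c$ and $\gamma\ge0$ be integers with $|c|<64$. If $\mathrm{pos}_{i+1}(x')-\mathrm{pos}_i(x)\equiv c\,2^\gamma\pmod{2^{k+4}}$, then $|\gamma-\gamma_i|\le4$.*

*Proof.* Let $P=2^{\gamma_i}$ and reduce modulo $16P$, which divides $2^{k+4}$. One of $i$ and $i+1$ is even, and the corresponding position has its remainder in $[0,2P)$. The other position has its remainder in $[4P,10P)$. So their difference has distance more than $2P$ from every multiple of $16P$.

If $\gamma\ge\gamma_i+4$, then $c2^\gamma$ is such a multiple. If $\gamma\le\gamma_i-5$, then $|c2^\gamma|<2P$. Both are impossible. ∎

**Labels.** The *type* of layer $i$ is the triple $(i\bmod2,\ \gamma_i\bmod5,\ j)$, where $j\in\{1,\dots,\Delta\}$ if $i=i_j$, and $j=0$ otherwise. Number the $\Lambda=10(\Delta+1)$ possible types from $0$ to $\Lambda-1$. Put $s_i=3^\nu$, where $\nu$ is the number of the type of layer $i$. Then $s_i+s_{i'}$ modulo $3^\Lambda$ determines the unordered pair of types.

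Let $F$ be the least power of $5$ greater than $2L$. By the Chinese Remainder Theorem,

$$\mathbb Z_{3^\Lambda}\times\mathbb Z_F\times\mathbb Z_{2^{k+4}}\times\mathbb Z_{127}\times\mathbb Z_{131}\ \cong\ \mathbb Z_M ,$$

where $M=O(k2^k)=O(N\log N)$. Using this isomorphism, define

$$\rho(v,i)=\begin{cases}(s_i,\ i,\ z(v,i),\ c(v,i),\ 0)&\text{if $i$ is even},\\ (s_i,\ -i,\ -z(v,i),\ 0,\ c(v,i))&\text{if $i$ is odd}.\end{cases}$$

The first coordinate determines the parity of $i$, the second then determines $i$, and the third determines $v$. So $\rho$ is injective. The whole construction takes polynomial time.

**Property (2).** Suppose that a pair has the same sum as the path edge $\{(v,i),(v,i+1)\}$. We read off the coordinates.

- By the first coordinate, the pair is $\{(v',i'),(v'',i'')\}$, where $i'$ has the type of $i$ and $i''$ has the type of $i+1$.
- The second coordinate gives $i''-i'\equiv1\pmod F$. As $F>2L$, we get $i''=i'+1$.
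- The fourth coordinate (if $i$ is even) or the fifth (if $i$ is odd) gives $c(v',i')=c(v,i)$.
- The third coordinate gives $z(v'',i'+1)-z(v',i')\equiv c(v,i)2^{\gamma_i}\pmod{2^{k+4}}$.

By the Claim, $|\gamma_i-\gamma_{i'}|\le4$. The types of $i$ and $i'$ agree, so $\gamma_i\equiv\gamma_{i'}\pmod5$, and hence $\gamma_i=\gamma_{i'}$. Now (A2) yields

$$z(v'',i'+1)\equiv z(v',i')+c(v',i')2^{\gamma_{i'}}=z(v',i'+1)\pmod{2^{k+4}} .$$

Thus $v''=v'$, and the pair is a path edge.

Suppose next that a pair has the same sum as a cross edge in layer $i_j$. No other layer has the type of $i_j$, so the pair is $\{(v',i_j),(v'',i_j)\}$. By the third coordinate, its two positions add up to the constant $\mathrm{pos}_{i_j}(x)+\mathrm{pos}_{i_j}(\bar x)$ modulo $2^{k+4}$. Taking $x=\lambda_j(v')$ gives $\lambda_j(v'')=\overline{\lambda_j(v')}$. By (A1), the pair is a cross edge.

**Property (3).** By (A2), the sum of a path edge $\{(v,i),(v,i+1)\}$ is determined by $i$, $c(v,i)$ and $c(v,i+1)$. The sum of a cross edge is determined by its layer and the $c$-values of its ends. So there are $O(L)=O(\log N)$ sums.

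We saw above that path edges with the same sum have the same $\gamma_i$. Each value of $\gamma_i$ occurs for at most $8\Delta$ indices $i<2L$, and each index accounts for at most $N$ path edges. There are only $O(N)$ cross edges in total. Hence $O(N)$ edges have any given sum.

**Property (4).** The first two coordinates of $\rho(v,i)$ do not depend on $v$. For $0\le i\le L$, the number

$$z(v,i)+z(v,i+L)=\mathrm{pos}_i(x(v,i))+\mathrm{pos}_i\big(\overline{x(v,i)}\big)$$

does not depend on $v$ either. Since $\gamma_{i+L}=\gamma_i$, equation (A2) shows the same for $c(v,i)+c(v,i+L)$ when $i<L$. As $L$ is even, $i$ and $i+L$ have the same parity. So $\rho(v,i)+\rho(v,i+L)$ is independent of $v$ for every $i<L$. Summing these terms with signs $(-1)^i$ gives (4). ∎
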